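\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Being Robust (in High Dimensions) Can Be Simple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean of a high-dimensional distribution, and the covariance of a Gaussian, can be
estimated in polynomial time from a nearly optimal number of samples, even when a constant
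fraction of them has been corrupted. This was shown by Diakonikolas, Kamath, Kane, Li, Moitra
and Stewart in 2017. The main obstacle in the known proofs is that the variance of a
reweighted sample is not a convex function of the weights. In this work, we remove the obstacle
by writing the variance as a sum over pairs and relaxing it in the manner of the vertex cover
linear program. The perceptron algorithm solves the relaxation, and its analysis makes no
assumption about the data. Together with one probabilistic lemma, this gives short and complete
proofs of all three of their theorems.
\end{abstract}

\section{Introduction}

Since the work of Tukey~\cite{Tuk60} and Huber~\cite{Hub64}, statisticians have sought
estimators that survive the corruption of a small fraction of the data. In high dimensions,
the classical estimators either take exponential time or have an error that grows polynomially
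with the dimension. The first algorithms to avoid both defects were given in~\cite{DKK16,LRV16}.
Soon afterwards, \cite{DKK17} showed that one efficient method needs only a nearly optimal
number of samples for three basic problems: the mean of a sub-gaussian distribution, the mean of
a distribution with bounded covariance, and the covariance of a Gaussian. These three theorems
are now standard tools. Our aim is to give a proof of them that fits into one lecture.

\subsection{Robustness and Convexity}

The algorithms in question look for weights that discard little of the sample and leave a small
variance in every direction. The variance is measured about the weighted mean, which moves with
the weights, so the problem is not convex. There are three usual responses.

The first is \emph{filtering}~\cite{DKK16,DKK17,DK23}. One proves that the clean sample is
stable, and deduces a certificate lemma that bounds the error of the current mean. One then uses
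both facts to show that every round removes more outliers than inliers.

The second is to \emph{freeze the center}~\cite{CDG19,DM22}. One analyzes a crude initial
estimate, solves a semidefinite program centered there, moves the center, and proves that the
error contracts.

The third is to \emph{run a first-order method anyway}~\cite{CDGS20,HLZ20,ZJS22,ORT26}. The
analysis of Zhu, Jiao and Steinhardt~\cite{ZJS22} is the simplest we know, and the closest to
ours. By bounding how far the mean can move, they show that approximate stationary points are
approximate global minima. They reach such a point through a regret bound, after a pruning step
that keeps the gradients bounded. Recently, Oliveira, Rico and Thompson~\cite{ORT26} analyzed
such methods as inexact mirror descent on a convex function that depends on the unknown mean.

For the covariance, the scale is unknown too. The proof in~\cite{DKK17} relies on the filter
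analysis of~\cite{DKK16}, and adds a multiscale covering argument for quadratic polynomials.
Later proofs repeatedly refine an upper bound on the covariance~\cite{CDGW19}, or solve two
sum-of-squares programs of degree $12$ with a whitening step between them~\cite{KMZ22}.

\subsection{Our Results}

Our main observation is that the weight problem has an explicit convex relaxation, with one
variable per sample. Rounding it doubles the discarded weight and loses nothing in the
objective. The relaxation rests on the inequality
\begin{equation}\label{eq:key}
a_+b_+\;\le\;\Big(\frac{a+b}{2}\Big)_+\quad\text{for }a,b\le 1,
\qquad\text{with equality for }a,b\in\{-1,1\}.
\end{equation}
(If $a$ and $b$ are positive then $ab\le\min(a,b)$, and otherwise the left side vanishes.)
The relaxation involves no center, so there is no centering error to control. We need no initial
estimate, pruning step, tail threshold, or count of removed inliers. The convergence proof is
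the perceptron argument, and it uses neither stability nor a certificate lemma.

The statistical part of the proof is a single lemma, obtained by correlating each projection of
the data with a clipped copy of itself. It uses no nets and no union bound over subsets. The same
algorithm and the same lemma give all three theorems. In particular, the covariance takes one run
of the algorithm, with no preliminary estimate. Beyond elementary probability, we quote only the
contraction principle and the matrix Chernoff bound.

Several ingredients are borrowed. The principle that small variance certifies an accurate mean
is from~\cite{DKK16,LRV16}, and normalizing fourth moments by the current covariance is
from~\cite{DKK16}. Differences of pairs are used to eliminate an unknown mean
in~\cite{DKK22,KMZ22}. After an affine change of variables, the right side of~\eqref{eq:key} is
McCormick's envelope of a product~\cite{McC76}, and our rounding is a soft version of the one for
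vertex cover~\cite{Hoc82}. The perceptron argument goes back to~\cite{Agm54,MS54,Nov62}.
Clipping with contraction appears in~\cite{LM21,DKP20}, and truncation with matrix Chernoff
in~\cite{DKK17}. What we believe to be new is the use of~\eqref{eq:key} to make the weight
problem convex, and the proof that results. We do not claim new rates: for the mean,
\cite{DM22,DKP20,ORT26} have sharper bounds than~\cite{DKK17} or this paper. Our algorithm is
not the filter of~\cite{DKK17}, and we have not tried to optimize its running time.

\section{Formal Framework}

\noindent{\bf Notation.} We write $a_+=\max(a,0)$, and apply this to vectors coordinatewise.
The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is
the Frobenius norm. Logarithms are natural. Throughout, $C$ is a sufficiently large universal
constant. As in the proofs of~\cite{DKK17}, $\eps>0$ is at most a sufficiently small universal
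constant. Running time counts arithmetic operations.

\medskip
\noindent{\bf Robust Estimation.} We use the corruption model of~\cite{DKK17}.

\begin{definition}
An \emph{$\eps$-corrupted sample} of size $n$ from a distribution is produced as follows. An
adversary sees $n$ independent draws and replaces $n'$ of them, of its choice, by arbitrary
points. The number $n'$ may depend on the draws, and its marginal law is $\mathrm{Bin}(n,\eps)$.
\end{definition}

\noindent{\bf Concentration.} The first of our two tools is symmetrization followed by
contraction.

\begin{fact}[{\cite[Lemma 6.3 and Theorem 4.12]{LT91}}]\label{fact:contraction}
Let $Z,Z_1,\dots,Z_n$ be i.i.d.\ in $\R^D$, and let $f:\R\to\R$ be $L$-Lipschitz with $f(0)=0$.
Then, for independent uniform signs $\sigma_i$,
\[
\E\sup_{\|v\|_2=1}\Big|\frac1n\sum_i f(v\cdot Z_i)-\E f(v\cdot Z)\Big|
\le\frac{4L}{n}\,\E\Big\|\sum_i\sigma_iZ_i\Big\|_2\le 4L\sqrt{\E\|Z\|_2^2/n}.
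\]
\end{fact}

\begin{fact}[{\cite[Theorem 5.1.1]{Tro15}}]\label{fact:chernoff}
Let $M_i$ be independent random $D\times D$ matrices with $0\preceq M_i\preceq LI$ and
$\|\sum_i\E M_i\|_2\le m$. For $0<t\le1$, we have
$\Pr[\|\sum_iM_i\|_2\ge(1+t)m]\le D\exp(-t^2m/(3L))$.
\end{fact}

\noindent The cited theorem takes $m=\|\sum_i\E M_i\|_2$. For larger $m$, append deterministic
multiples of $I$ to the sum.

\section{Nearly Sample-Optimal Robust Estimation}\label{sec:theorems}

The following are Theorems 3.1--3.3 of~\cite{DKK17}, with the polylogarithmic factors in the
sample sizes replaced by a single $\log(2d)$. In each case, the algorithm receives only the
sample and $\eps$.

We call a random vector $X$ with mean $\mu$ \emph{sub-gaussian with parameter $\nu\ge1$} if
$\Pr[|v\cdot(X-\mu)|\ge t]\le2\exp(-t^2/(2\nu))$ for all unit vectors $v$ and all $t>0$.

\begin{theorem}\label{thm:subg}
Let $P$ be a sub-gaussian distribution on $\R^d$ with parameter $\nu$, mean $\mu$ and covariance
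$I$. From an $\eps$-corrupted sample of size $n\ge Cd\log(2d)/\eps^2$, a polynomial time
algorithm computes $\widehat\mu$ such that
$\|\widehat\mu-\mu\|_2=O(\eps\sqrt{\nu\log(1/\eps)})$ with probability at least $9/10$.
\end{theorem}

The same estimator works when only the second moments are bounded.

\begin{theorem}\label{thm:second}
Let $P$ be a distribution on $\R^d$ with mean $\mu$ and covariance $\Sigma\preceq\sigma^2I$,
where $\sigma>0$. From an $\eps$-corrupted sample of size $n\ge Cd\log(2d)/\eps$, a polynomial
time algorithm computes $\widehat\mu$ such that $\|\widehat\mu-\mu\|_2=O(\sigma\sqrt\eps)$ with
probability at least $9/10$.
\end{theorem}

For the covariance, no bound on the condition number is needed.

\begin{theorem}\label{thm:cov}
Let $P=\mathcal N(0,\Sigma)$ on $\R^d$, with $\Sigma$ invertible. From an $\eps$-corrupted
sample of size $n\ge Cd^2\log(2d)/\eps^2$, a polynomial time algorithm computes $\widehat\Sigma$
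such that $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F=O(\eps\log(1/\eps))$ with
probability at least $9/10$.
\end{theorem}

Here is the idea behind all three. Fix points $z_1,\dots,z_n\in\R^D$. For nonzero weights
$u\in[0,1]^n$, let $\E_u$, $\Var_u$ and $\Cov_u$ refer to the distribution that picks $z=z_i$
with probability proportional to $u_i$. Put $\mu_u=\E_u z$, and define
\begin{equation}\label{eq:V}
V_u(v)=\frac1{2n^2}\sum_{i,j}u_iu_j\,\big(v\cdot(z_i-z_j)\big)^2
=\Big(\frac1n\sum_iu_i\Big)^2\Var_u(v\cdot z).
\end{equation}
We write $V_G$ when $u$ is the indicator vector of a set $G$. Suppose that an unknown set $G$ of
at least $(1-\eta)n$ points has small variance, and consider the convex program
\[
\text{minimize}\quad
\Big\|\frac1{2n^2}\sum_{i,j}\Big(\frac{w_i+w_j}2\Big)_+(z_i-z_j)(z_i-z_j)^T\Big\|_2
\quad\text{subject to}\quad w_i\le1,\ \ \sum_iw_i\ge(1-2\eta)n.
\]
The vector that equals $1$ on $G$ and $-1$ elsewhere is feasible, and its value is exactly
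$\max_{\|v\|_2=1}V_G(v)$. By~\eqref{eq:key}, the value of any feasible $w$ is at least
$\max_{\|v\|_2=1}V_{w_+}(v)$. So the positive part of a minimizer does as well as $G$.

To avoid calling a solver, and to cover the covariance too, we take normalized subgradient
steps. Section~\ref{sec:alg} describes them, and Appendix~\ref{sec:proofs} contains the complete
proofs.

\section{Reweighting}\label{sec:alg}

Let $\eta=4\eps$ and
\[
W=\Big\{w\in\R^n:\ w_i\le1\text{ for all }i,\ \ \sum_iw_i\ge(1-3\eta)n\Big\}.
\]
We call the nonnegative vectors in $W$ \emph{admissible}. If $w\in W$, then $w_+$ is admissible.
The algorithm has one parameter: a rule that assigns a positive definite quadratic form $Q_u$ on
$\R^D$ to each admissible $u$. This form is the scale against which variance is measured.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State \textbf{Input:} points $z_1,\dots,z_n$, the rate $\eps$, and the rule $u\mapsto Q_u$
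\State $w\gets\one$
\For{$\lceil5n/\eta\rceil$ rounds}
\State Let $u=w_+$. Find $v\ne0$ that maximizes $V_u(v)/Q_u(v)$, and record $u$ with this ratio.
\State Let $g_i=\sum_{j:\,w_i+w_j>0}\big(v\cdot(z_i-z_j)\big)^2$ for each $i$.
\State If $g\ne0$, replace $w$ by the Euclidean projection of $w-\eta g/\|g\|_2$ onto $W$.
\EndFor
\State \textbf{return} the recorded $u$ with the smallest ratio.
\end{algorithmic}
\caption{Perceptron template for robust estimation}\label{alg}
\end{algorithm}

Its guarantee is deterministic, and holds for arbitrary points.

\begin{proposition}\label{prop}
Suppose that some set $G$ with $|G|\ge(1-\eta)n$ satisfies $V_G\le\lambda Q_u$, as quadratic
forms, for every admissible $u$. Then Algorithm~\ref{alg} returns an admissible $u$ with
$V_u\le\lambda Q_u$.
\end{proposition}

Each round takes polynomial time. The projection is $w_i\mapsto\min(1,w_i+\theta)$, for the
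least $\theta\ge0$ that meets the sum constraint. Finding $v$ is a top eigenvector computation.
It is enough to maximize the ratio within a factor $1+\eps$. This replaces $\lambda$ by
$(1+\eps)\lambda$ in the conclusion, and affects only the constants in our bounds.

\subsection{Robust Mean Estimation}

For Theorems~\ref{thm:subg} and~\ref{thm:second}, we run Algorithm~\ref{alg} on the sample itself
with $Q_u(v)=\|v\|_2^2$. The estimate is $\widehat\mu=\mu_u$.

\subsection{Robust Covariance Estimation}

For Theorem~\ref{thm:cov}, we identify the symmetric $d\times d$ matrices, under the inner
product $A\cdot B=\tr(AB)$, with $\R^D$ for $D=d(d+1)/2$. Given the sample $x_1,\dots,x_n$, we
run Algorithm~\ref{alg} with
\[
z_i=\frac{x_ix_i^T}{\sqrt2},\qquad Q_u(A)=\tr(AS_uAS_u),\qquad\text{where}\quad
S_u=\frac{\sum_iu_ix_ix_i^T}{\sum_iu_i}.
\]
The estimate is $\widehat\Sigma=S_u$. If a singular $S_u$ is encountered, we stop and return it.
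This does not happen on the event that we analyze.

\appendix
\section{Omitted Details from Sections~\ref{sec:theorems} and~\ref{sec:alg}}\label{sec:proofs}

The three distributional assumptions enter through one number, a radius $r$ at which projections
can be clipped without losing much variance.

\begin{definition}
Let $1\le r\le\eps^{-1/2}$ and write $\delta=\eps r^2$, so that $\eps\le\delta\le1$. A random
vector $Z$ with mean $\mu$ is \emph{$r$-regular} if, for every unit vector $v$, the projection
$Y=v\cdot(Z-\mu)$ satisfies
\[
\E Y^2\le1\qquad\text{and}\qquad\E\min(Y^2,r^2)\ge1-\delta.
\]
\end{definition}

Subtracting the two conditions gives
\begin{equation}\label{eq:tail}
\E(Y^2-r^2)_+=\int_r^\infty2t\,\Pr[|Y|>t]\,dt\le\delta.
\end{equation}
Conversely, if $Z$ has covariance $I$, then~\eqref{eq:tail} for all $v$ implies regularity.

The next lemma says that a large set of small variance exists, and that any admissible weights
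with an inaccurate mean have a large variance.

\begin{lemma}\label{lem}
Let $Z\in\R^D$ be $r$-regular with mean $\mu$, and let $z_1,\dots,z_n$ be an $\eps$-corrupted
sample of $Z$ with $n\ge CD\log(2D)/(\eps r)^2$. With probability at least $19/20$, both of the
following hold.
\begin{itemize}
\item[(i)] Some set $G$ with $|G|\ge(1-4\eps)n$ has $V_G(v)\le1+\delta$ for every unit vector $v$.
\item[(ii)] For every admissible $u$ and every unit vector $v$,
\[
1-50\delta+\frac r2\,|v\cdot(\mu_u-\mu)|\;\le\;(1+50\delta)\sqrt{V_u(v)}.
\]
\end{itemize}
\end{lemma}

We first deduce the theorems, and then prove Proposition~\ref{prop} and Lemma~\ref{lem}.

\subsection{Robust Mean Estimation: Proof of Theorems~\ref{thm:subg} and~\ref{thm:second}}

Suppose that Lemma~\ref{lem} applies to $P$ and that its conclusions hold. By (i) and
Proposition~\ref{prop}, the returned weights have $V_u(v)\le1+\delta$ for all unit $v$. By (ii),
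\[
\|\mu_u-\mu\|_2=O(\delta/r)=O(\eps r).
\]
It remains to choose $r$.

For Theorem~\ref{thm:second}, rescaling the data does not change the weights, so we may assume
$\sigma=1$. Take $r=\eps^{-1/2}$. Then $\delta=1$, and $P$ is trivially $r$-regular. The lemma
needs $Cd\log(2d)/\eps$ samples, and $\eps r=\sqrt\eps$.

For Theorem~\ref{thm:subg}, take $r=\min\{\sqrt{2\nu\log(1/\eps)},\,\eps^{-1/2}\}$. If
$r=\eps^{-1/2}$, regularity is again trivial. Otherwise, the integral in~\eqref{eq:tail} is at
most $4\nu e^{-r^2/(2\nu)}=4\nu\eps\le\eps r^2$. The sample is large enough because $r\ge1$. \qed

\subsection{Robust Covariance Estimation: Proof of Theorem~\ref{thm:cov}}

The substitutions $x_i\mapsto\Sigma^{-1/2}x_i$ and $A\mapsto\Sigma^{1/2}A\Sigma^{1/2}$ preserve
$A\cdot z_i$ and $Q_u(A)$, and hence the weights that the algorithm computes. They send $S_u$ to
$\Sigma^{-1/2}S_u\Sigma^{-1/2}$. So we may assume $\Sigma=I$.

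Take $r=3\log(1/\eps)$. Since $\eps$ is small, $r$ is large and $\delta$ is small. Let
$X\sim\mathcal N(0,I)$ and $Z=XX^T/\sqrt2$. We claim that both are $r$-regular. If $\|A\|_F=1$
and $A$ has eigenvalues $a_j$, then
\[
Y=A\cdot(Z-\E Z)=\sum_ja_j(\xi_j^2-1)/\sqrt2
\]
for independent standard Gaussians $\xi_j$, so $\E Y^2=1$. For $|t|\le1/4$ we have
$\E e^{t(\xi_j^2-1)}=e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$. Therefore $\E e^{|Y|/3}\le2e^{1/9}\le3$.
A unit projection of $X$ obeys the same bound. In both cases $\Pr[|Y|>t]\le3e^{-t/3}$, so the
integral in~\eqref{eq:tail} is at most $18(r+3)\eps\le\eps r^2$, which proves the claim.

Thus, with probability at least $9/10$, the conclusions of Lemma~\ref{lem} hold both for the
points $x_i$ and for the points $z_i$. Part (ii) for the $x_i$, together with~\eqref{eq:V}, gives
\[
v^TS_uv\ge\Var_u(v\cdot x)\ge1-O(\delta)
\]
for every admissible $u$ and unit $v$. In an eigenbasis of $S_u$, with eigenvalues $s_j$, we have
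$Q_u(A)=\sum_{j,k}s_js_kA_{jk}^2$. Hence
\[
1-O(\delta)\le Q_u(A)\le\|S_u\|_2^2\qquad\text{whenever }\|A\|_F=1.
\]
By the lower bound and part (i) for the $z_i$, Proposition~\ref{prop} applies with
$\lambda=1+O(\delta)$. Let $u$ be the returned weights and let $\Delta=\|S_u-I\|_F$. By the upper
bound, $\sqrt{V_u(A)}\le\sqrt\lambda\,(1+\Delta)$ for every unit $A$. Now apply part (ii) for the
$z_i$ in the direction of $\mu_u-\E Z=(S_u-I)/\sqrt2$:
\[
1-50\delta+\frac{r\Delta}{2\sqrt2}\le(1+O(\delta))(1+\Delta)\le1+O(\delta)+2\Delta.
\]
Since $r\ge12$, this gives $\Delta=O(\delta/r)=O(\eps\log(1/\eps))$. \qed

\subsection{Proof of Proposition~\ref{prop}}

It suffices to find one round in which $V_u(v)\le V_G(v)$. The ratio recorded in that round is
at most $\lambda$, and then so is the smallest recorded ratio. Suppose instead that
$V_u(v)>V_G(v)$ in every round.

Let $s_i=1$ for $i\in G$ and $s_i=-1$ otherwise, and put $w^*=s-\eta\one$. Then $w^*\in W$. In any
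round, the definition of $g$ gives, for all $a\in\R^n$,
\[
g\cdot a=\sum_{i,j:\;w_i+w_j>0}\frac{a_i+a_j}2\,\big(v\cdot(z_i-z_j)\big)^2.
\]
Taking $a=w$ and $a=s$, and using~\eqref{eq:key}, we get
\[
g\cdot w\;\ge\;2n^2V_u(v)\;>\;2n^2V_G(v)\;\ge\;g\cdot s.
\]
So $g\ne0$. As $g$ is nonnegative, we also have $g\cdot(w-w^*)\ge\eta\sum_ig_i\ge\eta\|g\|_2$.
Therefore
\[
\big\|w-\eta g/\|g\|_2-w^*\big\|_2^2\le\|w-w^*\|_2^2-2\eta^2+\eta^2.
\]
Projecting onto the convex set $W$ cannot increase the distance to $w^*$. Hence $\|w-w^*\|_2^2$
drops by at least $\eta^2$ in each round, and by at least $5\eta n$ in total. This is impossible,
because its initial value is
$\|\one-w^*\|_2^2=\eta^2n+(4+4\eta)(n-|G|)\le(4+5\eta)\eta n<5\eta n$. \qed

\subsection{Proof of Lemma~\ref{lem}}

Assume $\mu=0$. Let $Z_1,\dots,Z_n$ be the clean draws, indexed so that $z_i=Z_i$ unless the
$i$th draw was replaced. We will exclude five events, each of probability at most $1/100$. Since
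$\eps n\ge C\log2$, Chebyshev's inequality shows that a binomial variable with mean at most
$\eps n$ exceeds $2\eps n$ with probability at most $1/100$. In particular, we may assume that
at most $2\eps n$ draws were replaced.

\medskip
\noindent{\bf Proof of (i).} Summing~\eqref{eq:tail} over the coordinate directions gives
$\E(\|Z\|_2^2-Dr^2)_+\le D\delta$. By Markov's inequality, $\Pr[\|Z\|_2^2>2Dr^2]\le\eps$. So we
may assume that at most $2\eps n$ draws have $\|Z_i\|_2^2>2Dr^2$. Let $G$ index the draws that
were not replaced and have $\|Z_i\|_2^2\le2Dr^2$. Then $|G|\ge(1-4\eps)n$.

Apply Fact~\ref{fact:chernoff} to $M_i=Z_iZ_i^T\,1_{\|Z_i\|_2^2\le2Dr^2}$, with $L=2Dr^2$, $m=n$
and $t=\delta$. Except with probability $D\exp(-(\eps r)^2n/(6D))\le1/100$, every unit $v$
satisfies
\[
V_G(v)\le\frac1n\sum_{i\in G}(v\cdot Z_i)^2\le1+\delta.
\]

\medskip
\noindent{\bf Proof of (ii).} Let $c(y)$ be the point of $[-r,r]$ nearest to $y$. Then
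$|y-c(y)|\le(y^2-r^2)_+/r$. So~\eqref{eq:tail} and regularity give, for every unit projection $Y$
of $Z$,
\[
|\E c(Y)|\le\eps r,\qquad|\E c(Y)^2-1|\le\delta.
\]
The functions $c$ and $c^2$ have Lipschitz constants $1$ and $2r$. For them, the expected suprema
in Fact~\ref{fact:contraction} are at most $4\sqrt{D/n}\le\eps r/100$ and
$8r\sqrt{D/n}\le\delta/100$. By Markov's inequality, we may assume that the suprema themselves
are at most $\eps r$ and $\delta$.

The rest is deterministic. Fix an admissible $u$ and a unit $v$, and write $y=v\cdot z$, $c=c(y)$
and $m=\E_uy$. The $u$-weighted distribution and the uniform distribution on the clean draws both
give mass at least $u_i/n$ to each unreplaced draw $Z_i$. These masses sum to at least
$1-12\eps-2\eps$, so the two distributions are within total variation distance $14\eps$. As $c$
and $c^2$ range over intervals of lengths $2r$ and $r^2$, it follows that
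\[
|\E_uc|\le30\eps r,\qquad|\E_uc^2-1|\le16\delta.
\]
Now we use the pointwise identity $yc=c^2+r|y-c|$. For $\eps\le1/60$, it gives
\begin{align*}
\Cov_u(y,c)&=\E_uc^2+r\,\E_u|y-c|-m\,\E_uc\\
&\ge(1-16\delta)+r(|m|-30\eps r)-30\eps r|m|\;\ge\;1-50\delta+\frac r2|m|.
\end{align*}
On the other hand, by Cauchy--Schwarz, \eqref{eq:V} and $\eps\le\delta$,
\[
\Cov_u(y,c)\le\sqrt{\Var_u(y)\,\E_uc^2}\le\frac{\sqrt{1+16\delta}}{1-12\eps}\sqrt{V_u(v)}
\le(1+50\delta)\sqrt{V_u(v)}.
\]
Together, these two bounds are (ii). \qed

\medskip
\noindent{\bf Higher Confidence.} The appendix of~\cite{DKK17} also states
Theorem~\ref{thm:subg} with an arbitrary failure probability $\tau$. The proof above gives this
version when $n\ge Cd\log(2d/\tau)/\eps^2$. By the Chernoff bound, each of the two binomial counts
exceeds $2\eps n$ with probability at most $e^{-\eps n/3}$. Changing one draw moves the two
suprema by at most $2r/n$ and $r^2/n$. By McDiarmid's inequality, each therefore exceeds its bound
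with probability at most $e^{-\eps^2n/8}$. The matrix bound fails with probability at most
$d\,e^{-\eps^2n/(6d)}$. These five probabilities sum to at most $\tau$.

\end{document}
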